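\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ppi}{\boldsymbol{\pi}}
\newcommand{\eeta}{\boldsymbol{\eta}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
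\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bfseries Lévy Langevin Monte Carlo with arbitrary noise:\\ the optimal rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Lévy Langevin Monte Carlo samples from a target distribution by running a stochastic differential equation with additive Lévy noise and a suitable drift. We show that in dimension \(d\geq2\) every non-deterministic Lévy process, however degenerate, can serve as the noise for every positive smooth density with integrable derivatives, however heavy its tails. The drift can be chosen smooth, and such that convergence in total variation is exponential and uniform in the starting point. The supremum of the attainable rates is the total jump intensity for compound Poisson noise and is infinite otherwise. It depends neither on the target nor on the dimension. In particular, one Poisson process acting on one coordinate is enough. In dimension one the statement is false.
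\end{abstract}

\section{Introduction}

Langevin Monte Carlo approximates a distribution \(\ppi(\dd x)=\pi(x)\dd x\) on \(\R^d\) by the law of a diffusion with drift \(\nabla\log\pi\). It is slow for targets with separated modes, and for heavy-tailed targets it is not exponentially ergodic, cf.\ \cite{RT}. This has motivated replacing the Brownian motion by a Lévy process \((L_t)_{t\geq0}\), which leads to the stochastic differential equation (\textsc{sde})
\begin{align}\label{sde}
\dd X_t=\phi(X_t)\dd t+\dd L_t .
\end{align}
Oechsler \cite{Oe} named the resulting method \emph{Lévy Langevin Monte Carlo} (\textsc{llmc}) and raised the first half of the following question.

\medskip\noindent
\textit{For which targets \(\ppi\) and Lévy processes \(L\) is there a drift \(\phi\) such that the solution of \eqref{sde} converges to \(\ppi\), and how fast can the convergence be?}
\medskip

Drifts that solve the stationary Fokker--Planck equation were proposed in \cite{EK,Si}, and this equation is studied in \cite{BO,KMS}. Solving it does not by itself give invariance of \(\ppi\), let alone convergence. Convergence is proved in \cite{Oe} for targets on the half-line with exponential tails and spectrally positive compound Poisson noise. In \cite{BL} this is extended to heavy-tailed targets, with an exponential rate, if the tail of the noise dominates that of the target. In \(\R^d\), exponential ergodicity is shown in \cite{HMW} for rotationally symmetric stable noise under conditions on the target, and in \cite{ZZ} for multiplicative stable noise. For general noise in \(\R^d\) the recent results are conditional: \cite{KMS} assumes that an invariant measure exists and that the test functions form a core, and \cite[Thm.~3.3]{LLHZ} assumes well-posedness, Harris recurrence and aperiodicity.

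A second line of work accelerates diffusions by adding a drift that preserves the target \cite{HHS}. On compact manifolds a fast weakly mixing flow makes relaxation arbitrarily fast \cite{CKRZ}, and \cite{CFIN} gives quantitative results for Gibbs measures on the torus with time-dependent flows. For Gaussian targets, \cite{DFY} uses oscillating stream lines in the plane, and \cite{GM} optimizes jointly over linear drifts and possibly degenerate diffusion matrices. These results rest on elliptic noise or on linearity. A Poisson process, in contrast, has a bounded generator and does not smooth at all.

In this article we answer both halves of the question for \(d\geq2\) and smooth positive targets. No compatibility between \(\ppi\) and \(L\) is needed, and the best rate of convergence is determined by the probability that the noise has not yet acted. Section~\ref{sec_prel} collects notation and known facts. Section~\ref{sec_main} contains the results and some examples, Section~\ref{sec_prf} the proof, and Section~\ref{sec_out} the questions that remain.

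Several of our tools are borrowed. Combining an energy inequality with the \textsc{rage} theorem is the idea of \cite{CKRZ}. Almost weakly mixing flows are obtained from circle actions in the manner of \cite{AK}, and in the plane we use oscillating stream lines, as does \cite{DFY}. Differentiation with respect to jump times goes back to \cite{CP}, and our treatment of averages over curves follows the iteration argument of \cite{CNSW}. Compactifying the state space to a sphere is used for Monte Carlo purposes in \cite{YLR}.

\section{Preliminaries}\label{sec_prel}

The norms \(\|\cdot\|_p\), \(p<\infty\), and the pairing \(\langle\cdot,\cdot\rangle\) refer to \(\ppi\), while \(\|\cdot\|_\infty\) is the supremum norm and \(p'=p/(p-1)\). We write \(x=(x_1,x_\perp)\in\R\times\R^{d-1}\) and \(B_R=\{|x|<R\}\). Positive constants \(c,C\) may change from line to line.

\paragraph{Lévy processes}
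A Lévy process \(L\) in \(\R^d\) with characteristic triplet \((\gamma,Q,\Pi)\) has generator
\[
\cL f(x)=\gamma\cdot\nabla f(x)+\tfrac12\operatorname{tr}(Q\nabla^2f(x))+\int\big(f(x+z)-f(x)-z\cdot\nabla f(x)\one_{\{|z|\leq1\}}\big)\Pi(\dd z).
\]
Its \emph{activity} is
\[
\Lambda:=\Pi(\R^d)\ \text{ if } Q=0,\qquad \Lambda:=\infty\ \text{ if }Q\neq0 .
\]
Thus \(\Lambda=0\) means that \(L\) is deterministic. If \(\Lambda<\infty\) we absorb the linear part of \(L\) into \(\phi\), so that \(L\) is compound Poisson, and \(N_t\) denotes its number of jumps up to time \(t\). If \(\Lambda=\infty\) we put \(N_t=\infty\).

For smooth \(\phi\), Equation \eqref{sde} is pathwise an ordinary differential equation for \(X-L\). It has a unique solution \(X^x\) with \(X_0^x=x\) up to an explosion time. We write \(\cA=\phi\cdot\nabla+\cL\) and \(P_tf(x)=\EE f(X^x_t)\).

\paragraph{Measure-preserving maps and flows}
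A smooth vector field \(v\) is \emph{solenoidal} if \(\dv(\pi v)=0\). We use four known facts.
\begin{enumerate}
\item[\textbf{(f1)}] \cite{Mo} Consider a smooth family of positive densities of mean one on a sphere, all equal to one outside a compact subset of an open cap. They are the Jacobians of a smooth family of diffeomorphisms equal to the identity outside the cap, the constant density giving the identity.
\item[\textbf{(f2)}] \cite{GS} Two smooth positive probability densities on manifolds diffeomorphic to \(\R^m\) are mapped to each other by a diffeomorphism.
\item[\textbf{(f3)}] \cite{BG} Every volume-preserving Borel map of a ball in \(\R^m\), \(m\geq2\), invertible or not, is an \(L^2\)-limit of volume-preserving diffeomorphisms of the ball.
\item[\textbf{(f4)}] (\textsc{rage} theorem, \cite[Thm.~5.8]{CFKS}) If a flow \(\Phi\) preserves \(\ppi\) and \(\psi\in L^2(\ppi)\) is orthogonal to all its eigenfunctions, then \(\sup_{\|g\|_2\leq1}S^{-1}\int_0^S|\langle\psi\circ\Phi_s,g\rangle|\dd s\to0\) as \(S\to\infty\).
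\end{enumerate}

\paragraph{Image measures}
The following is a version of Davydov's lemma, cf.\ \cite{DLS}.

\begin{lemma}\label{lem_tv}
Let \(F,F_n:\R^m\to\R^d\) be measurable and let \(a_n\to a\) in \(L^1(\dd s)\). Assume that for almost every \(s\) with \(a(s)\neq0\) we have \(F_n(s)\to F(s)\), and that there is a linear surjection \(\ell\) with the following property: for each \(\varepsilon>0\) there is a ball around \(s\) on which \(F-\ell\), and \(F_n-\ell\) for all large \(n\), are \(\varepsilon\)-Lipschitz. Then the image of \(a\,\dd s\) under \(F\) is absolutely continuous, and it is the limit in total variation of the images of \(a_n\dd s\) under \(F_n\).
\end{lemma}

\begin{proof}
We may take \(a_n=a\). Append to \(F\) and \(F_n\) the orthogonal projection onto \(\ker\ell\). On a small ball \(B\) around \(s\) the resulting maps into \(\R^m\) are bi-Lipschitz, with Jacobians equal to the same constant up to a factor \(1+O(\varepsilon)\). For large \(n\) their images lie between the dilates of one ellipsoid by \(1\pm O(\varepsilon)\). Hence the images of \(\one_B\dd s\) under \(F\) and \(F_n\) are absolutely continuous and differ by \(O(\varepsilon)|B|\). Vitali's covering theorem, applied at the Lebesgue points of \(a\), finishes the proof.
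\end{proof}

\section{Sampling with arbitrary noise}\label{sec_main}

Our assumptions are the following.
\begin{enumerate}
\item[\textbf{(a1)}] \(d\geq2\), and \(L\) is not deterministic.
\item[\textbf{(a2)}] \(\pi\) is a positive smooth probability density on \(\R^d\) whose partial derivatives of all orders are Lebesgue integrable.
\end{enumerate}

\begin{remark}
Assumption \textbf{(a1)} contains no moment or non-degeneracy condition. Assumption \textbf{(a2)} restricts neither the heaviness of the tails nor the number of modes. It holds, for instance, for the convolution of an arbitrary distribution with a non-degenerate Gaussian.
\end{remark}

\subsection{Limiting distributions}

\begin{theorem}\label{thm}
Assume \textbf{(a1)} and \textbf{(a2)}, and let \(0<\lambda<\Lambda\). There is a drift \(\phi\in C^\infty(\R^d,\R^d)\) such that
\begin{enumerate}
\item the solution of \eqref{sde} does not explode from any starting point, and \(\ppi\) is invariant for it,
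\item for some even integer \(p\), with \(p=2\) if \(\Lambda=\infty\), all \(f\in L^p(\ppi)\) with \(\ppi(f)=0\) satisfy \(\|P_1f\|_p\leq\ee^{-\lambda}\|f\|_p\),
\item for some \(C<\infty\) and all \(t\geq0\),
\begin{align}\label{unif}
\sup_{x\in\R^d}\|\PP(X^x_t\in\cdot)-\ppi\|_{\TV}\leq C\ee^{-\lambda t}.
\end{align}
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec_prf}. Up to corrections, the drift is \(\phi_0+Av\), where \(\phi_0\) solves the stationary Fokker--Planck equation, \(v\) is solenoidal and \(A\) is large. We obtain \(v\) from a rotation of the sphere \(\R^d\cup\{\infty\}\) that does not fix \(\infty\). It therefore empties the tails quickly, whatever their shape.

The main difficulty is that the energy of a degenerate noise gives no compactness. We find the compactness in the interplay of the flow \(\Phi\) of \(v\) with a single translation. For generic \(v\), averaging over the curves \(s\mapsto\Phi_s^{-1}(\Phi_sx+z)\) is a compact operator. As a result \(P_tf(x)\) and \(P_tf(x+z)\) are almost uncorrelated, so that each jump acts almost like a fresh sample.

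\subsection{The optimal rate}

\begin{corollary}
Under \textbf{(a1)} and \textbf{(a2)}, the supremum of all \(\lambda\) such that \eqref{unif} holds for some locally Lipschitz drift without explosion equals \(\Lambda\).
\end{corollary}

\begin{proof}
By Theorem~\ref{thm} the supremum is at least \(\Lambda\). If \(\Lambda<\infty\), then \(X_t^x\) is deterministic on \(\{N_t=0\}\). So its law has an atom of mass at least \(\ee^{-\Lambda t}\), whereas \(\ppi\) has none.
\end{proof}

\subsection{Examples}

\begin{example}[one Poisson clock]
Let \(L_t=N_te_1\), where \(N\) is a Poisson process of intensity one. All the randomness is in the jump times. Still, every target satisfying \textbf{(a2)} can be sampled at every rate \(\lambda<1\), in any dimension \(d\geq2\). No smooth drift attains the rate \(1\): on \(\{N_t<d\}\) the law of \(X_t^x\) is carried by a null set, and \(\PP(N_t<d)\geq t\ee^{-t}\).
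\end{example}

\begin{example}[heavy tails]
Let \(\ppi\) be a product of \(d\geq2\) Cauchy distributions. Let \(L_t=W_te_1\), where \(W\) is a scalar Brownian motion or a Gamma subordinator. Then every rate is attainable, although the noise has rank one and light tails.
\end{example}

\begin{example}[dimension one]
Let \(d=1\), let \(L\) be a Poisson process of intensity one, and let \(\ppi\) be the Cauchy distribution. Invariance forces \((\pi\phi)'=\pi(\cdot-1)-\pi\), that is \(\pi(x)\phi(x)=a-\int_0^1\pi(x-s)\dd s\) for some \(a\in\R\). If \(a\neq0\), then \(\phi(x)/x^2\) has a non-zero limit as \(|x|\to\infty\), and explosion occurs. If \(a=0\), then \(\phi\) is bounded and the convergence cannot be uniform. So Theorem~\ref{thm} fails for \(d=1\).
\end{example}

\section{Proof of Theorem \ref{thm}}\label{sec_prf}

Fix \(\lambda_1\in(\lambda,\Lambda)\). We first select a width \(w\in(0,1]\), an even integer \(p\), and a compactly supported measure \(\Pi_0\) of finite mass \(\Lambda_0\), such that
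\begin{align}\label{kappa}
\kappa:=(p-\tfrac32)\Lambda_0>p\lambda_1 .
\end{align}
\begin{itemize}
\item If \(\Lambda<\infty\), rotate the coordinates so that \(\Pi\) gives no mass to the \(x_1\)-axis. Let \(\Pi_0\) be the restriction of \(\Pi\) to \(\{|z_\perp|\geq4w,\ |z|\leq1/w\}\), with \(w\) small and \(p\) large.
\item If \(\Lambda=\infty\) and \(Q=0\), take \(w=1\) and \(p=2\), and let \(\Pi_0\) be the restriction of \(\Pi\) to \(\{\varepsilon_0\leq|z|\leq1\}\) with \(\varepsilon_0\) small. By compactness there is a unit vector \(e\) such that every open cone around \(e\) has infinite \(\Pi\)-mass.
\item If \(Q\neq0\), take \(w=1\), \(p=2\), \(\Lambda_0>4\lambda_1\), and \(e\neq0\) with \(ee^\top\leq Q\). Put \(\Pi_0=\Lambda_0\delta_{\varepsilon_0e}\), where \(\varepsilon_0\leq1/|e|\) will be fixed in Lemma~\ref{lem_stir}. These jumps are fictitious and only serve to bound the Gaussian energy from below.
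\end{itemize}
Let \(q=\cL^*\pi\), where \(\cL^*\) is the generator of \(-L\). By \textbf{(a2)}, \(q\) and all its derivatives are integrable, and \(\int q\,\dd x=0\). The stationary Fokker--Planck equation reads \(\dv(\pi\phi)=q\).

\subsubsection*{Compactification of the state space}

Let \(\Sp\) be the unit sphere of \(\R^{d+1}\) and \(o=(1,0,\dots,0)\). Let \(Z_0\) generate the simultaneous rotation in the coordinate planes \((1,2),(3,4),\dots\). Let \(y\in\R^d\) be a stereographic coordinate with \(y(o)=0\) and equator \(\{|y|=1\}\), oriented so that \(Z_0(o)\) is a negative multiple of \(\partial/\partial y_1\).

\begin{lemma}\label{lem_comp}
There are a diffeomorphism \(\Theta:\R^d\to\Sp\setminus\{o\}\) with Jacobian \(\sigma>0\), a smooth function \(U\in C_b^2(\R^d)\), and \(R_1>0\) such that
\begin{enumerate}
\item \(|y(\Theta x)|=h(|x|)\) with \(h\) decreasing to \(0\), and \(y(\Theta x)=wx/|x|^2\) for \(0<|x|\leq2w\),
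\item \((\pi+|q|)/\sigma\to0\) as \(|x|\to\infty\),
\item outside \(B_{R_1}\) we have \(U=\hat U\circ\Theta\), where \(\hat U\) is Lipschitz in \(y\), \(\hat U(o)=0\) and \(\partial\hat U/\partial y_1\geq c\),
\item \(|x|\geq R_1\) and \(U(x)>0\) imply \(|x_\perp|<2w\).
\end{enumerate}
\end{lemma}

\begin{proof}
The supremum of a function over a unit cube is bounded by its \(W^{d,1}\)-norm on that cube. So the suprema of \(\pi+|q|\) over the lattice cubes are summable. Choose a smooth \(g>0\) with the same property and with \((\pi+|q|)/g\to0\). The numbers
\[
a_j=\sup_{j\leq R\leq j+1}\Big(\sup_{|x|=R}g+\int_{|x|=R}g\,\dd S\Big)
\]
are then summable. The function \(a(R)=2\sum_ja_j/\cosh(R-j)\) is integrable, dominates the bracket, and satisfies \(|a'|\leq a\), whence \(a(R)\leq\int_R^\infty a\). Choose a smooth \(h\) with \(h'<0\), \(h(R)=w/R\) for \(R\leq2w\), and \(h(R)^d=\int_R^\infty a\) for large \(R\). Then \(h,h',h''\) are bounded near infinity.

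On the unit sphere of \(\R^d\) use the coordinate \(\xi=\theta_\perp/(1+\theta_1)\). Let \(T_R\) be a smooth family of dilations in \(\xi\), with factor \(1\) for \(R\leq2w\) and \(R/w\) for large \(R\). Let \(g_R\dd\theta\) be the image of \(g(R\theta)R^{d-1}\dd\theta\) under \(T_R\). For large \(R\) we have \(\int g_R\dd\theta\leq a(R)\), and \(g_R\leq Ca(R)\) on \(\{|\xi|\leq3\}\). Take a cutoff \(\beta\) equal to \(0\) on \(\{|\xi|\leq2\}\) and to \(1\) on \(\{|\xi|\geq3\}\), and put
\[
\mu_R=1+\frac{\varepsilon\beta}{a(R)}\Big(g_R-\frac{\int\beta g_R\dd\theta}{\int\beta\,\dd\theta}\Big).
\]
For small fixed \(\varepsilon\) and large \(R\), this density has mean one and \(\mu_R\geq\max\{1/2,\,cg_R/a(R)\}\). Interpolate so that \(\mu_R=1\) for \(R\leq2w\). By \textbf{(f1)}, \(\mu_R\) is the Jacobian of a diffeomorphism \(M_R\) that is the identity on \(\{|\xi|\leq\sqrt3\}\). Define \(\Theta(0)=-o\) and
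\[
y(\Theta(R\theta))=h(R)\,M_RT_R\theta .
\]
Then (i) holds. Since \(h^{d-1}|h'|=a/d\), we have \(\sigma\geq cg\) near infinity, which gives (ii).

Let \(\varrho\) be smooth, odd and non-decreasing, with \(\varrho'(0)>0\) and \(\varrho=1\) on \([1/2,1]\). Put \(\hat U=|y|\varrho(s)\), where \(s=y_1/|y|\). Then \(\partial\hat U/\partial y_1=s\varrho(s)+(1-s^2)\varrho'(s)\geq c\). The map \(M_R\) only moves points within the cap \(\{s\leq-1/2\}\), on which \(\varrho=-1\). Hence, for large \(|x|\),
\[
\hat U(\Theta x)=h(|x|)\,\varrho\Big(\frac{1-|\xi'|^2}{1+|\xi'|^2}\Big),\qquad \xi'=\frac{x_\perp}{w(1+x_1/|x|)} .
\]
The second factor is constant for \(|\xi'|\geq\sqrt3\), and \(\xi'\) has bounded derivatives where \(|\xi'|\leq2\). The factor is positive only if \(|\xi'|<1\), which implies \(|x_\perp|<2w\). We obtain \(U\) by cutting off on a ball.
\end{proof}

Put \(G=\sigma/\pi\), so that \(G\to\infty\) at infinity. For a vector field \(Z\) on \(\Sp\) let \(Z^\flat=G\,\Theta^*Z\). Then
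\[
\dv(\pi Z^\flat)=\sigma\,(\dv Z)\circ\Theta,\qquad Z^\flat\cdot\nabla(F\circ\Theta)=G\,(ZF)\circ\Theta .
\]
The function \((q/\sigma)\circ\Theta^{-1}\) is bounded and has mean zero on \(\Sp\). By the standard estimates for the Green function, \(Y=\nabla\Delta^{-1}((q/\sigma)\circ\Theta^{-1})\) is log-Lipschitz on \(\Sp\), and it is smooth off \(o\). The drift \(\phi_0=Y^\flat\) is thus smooth, with \(\dv(\pi\phi_0)=q\) and \(|\phi_0\cdot\nabla U|\leq CG\).

We call a solenoidal field \(v\) \emph{stirring} if, outside a compact set, it equals \(Z^\flat\) for a smooth field \(Z\) on \(\Sp\) such that \(Z(o)\) is a positive multiple of \(Z_0(o)\). In this case \(Z\hat U\leq-c\) near \(o\), so
\begin{align}\label{vU}
v\cdot\nabla U\leq C-cG\quad\text{on }\R^d .
\end{align}

\subsubsection*{Generic vector fields}

For a smooth field \(b\) with local flow \(\Phi\) put
\[
\Gamma_{x,z}(t)=D\Phi_t(x)^{-1}\big(b(\Phi_tx+z)-b(\Phi_tx)\big).
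\]
We call \((x,z)\) \emph{regular} for \(b\) if the derivatives of \(\Gamma_{x,z}\) at \(0\) of orders \(0,\dots,3d-1\) span \(\R^d\). We have \(\Gamma_{x,z}(t+s)=D\Phi_t(x)^{-1}\Gamma_{\Phi_tx,z}(s)\), and zeros of finite order are isolated. Hence, for every proper subspace \(W\subset\R^d\),
\begin{align}\label{null}
\{t:(\Phi_tx,z)\text{ is regular and }\Gamma_{x,z}(t)\in W\}\quad\text{is countable.}
\end{align}
We consider three properties of \(b\), the last one only if \(\Lambda=\infty\).
\begin{enumerate}
\item[\textbf{(g1)}] The pair \((x,z)\) is regular whenever \(b(x)\neq0\) and \(z\neq0\).
\item[\textbf{(g2)}] The zeros of \(b\) are non-degenerate, and no difference of two zeros is an atom of \(\Pi\).
\item[\textbf{(g3)}] The vectors \(\partial_eb(x),\dots,\partial_e^{2d}b(x)\) span \(\R^d\) for every \(x\).
\end{enumerate}

\begin{lemma}\label{lem_gen}\leavevmode
\begin{enumerate}
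\item Properties \textbf{(g1)}--\textbf{(g3)} amount to countably many conditions. Each of them concerns \(b\) on a bounded set, is \(C^\infty\)-open, and can be achieved by adding an arbitrarily small compactly supported solenoidal field.
\item Let \(v\) be solenoidal and \(R>0\). There is a compactly supported \(\ppi\)-preserving diffeomorphism \(k\), arbitrarily \(C^\infty\)-close to the identity, such that \((x,z)\) is regular for \(k_*v\) whenever \(x\) and \(x+z\) are distinct points of \(B_R\) at which \(k_*v\neq0\).
\end{enumerate}
\end{lemma}

\begin{proof}
Solenoidal fields with small support can take arbitrary values along a short regular arc. Indeed, straighten the arc to the \(x_1\)-axis and multiply by the density of \(\ppi\) in this chart. The field
\[
\big(\beta_1(x_1),\ \beta_2(x_1)-x_2\beta_1'(x_1),\ \beta_3(x_1),\dots,\beta_d(x_1)\big)
\]
is divergence free for all \(\beta_i\), and it is localized by cutting off a potential.

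(i) Split \textbf{(g1)} into the conditions for \(|x|\leq j\), \(|b(x)|\geq1/j\), \(1/j\leq|z|\leq j\). These are open. If \(b(x)\neq0\), perturbations along the arc \(\Phi_tx+z\), supported away from \(x\), change the \(3d\) derivatives of \(\Gamma_{x,z}\) arbitrarily. Near a compact set of such pairs, the matrix of derivatives is therefore a submersive function of the parameter of a suitable finite-dimensional family of perturbations. The \(d\times3d\) matrices of rank less than \(d\) form a finite union of manifolds of codimension at least \(2d+1\), and \((x,z)\) has \(2d\) components. By parametric transversality, these matrices are avoided for almost every small parameter.

The same argument along the arcs \(x+te\) gives \textbf{(g3)} on balls, the codimension being \(d+1\). For \textbf{(g2)} apply transversality to \(x\mapsto b(x)\), and to \(x\mapsto(b(x),b(x+z))\) for each of the countably many atoms \(z\).

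(ii) Near a point where \(v\neq0\), choose coordinates in which \(v=\partial_1\) and \(\ppi\) is Lebesgue measure. Every divergence-free field is locally of the form \(\partial_1W=[v,W]\) with \(W\) divergence free: integrate in \(x_1\), and correct the divergence by a field independent of \(x_1\). So the perturbations used for \textbf{(g1)} are, near \(x+z\), first variations of conjugations by solenoidal flows.

Now fix a compact set of pairs \((x,x')\) of distinct points of \(B_{R+1}\) at which \(v\neq0\). Consider the \(\ppi\)-preserving diffeomorphisms \(k\) supported in \(\overline B_{R+1}\). By the above, those for which all pairs \((kx,kx'-kx)\) are regular for \(k_*v\) form an open dense set. Baire's theorem gives the claim.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm} (i): Invariance and non-explosion}

Let \(\zeta_l(x)=\zeta(|x|/l)\), where the cutoff \(\zeta\) equals \(1\) on \([0,1]\) and \(0\) on \([2,\infty)\). Write \(\cA_l=\zeta_l\phi\cdot\nabla+\cL\), and \(P^{(l)}\) for the corresponding semigroup. It preserves smooth functions with bounded derivatives.

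\begin{lemma}\label{lem_inv}
Let \(\phi\) be smooth with \(\dv(\pi\phi)=q\), and assume \(\|\phi\cdot\nabla\zeta_l\|_1\to0\) along a sequence \(l\to\infty\). Then, along this sequence,
\begin{align}\label{almost}
\Big|\int\cA_l\Psi\,\dd\ppi\Big|\leq\delta_l\|\Psi\|_\infty\quad\text{with }\delta_l\to0,
\end{align}
for all \(\Psi\in C_b^2\), and for all bounded \(\Psi\in C^1\) if \(\Lambda<\infty\). Moreover, \(X^x\) does not explode for almost every \(x\), and \(\ppi\) is invariant.
\end{lemma}

\begin{proof}
The integral equals \(\int\Psi\,((1-\zeta_l)q-\pi\phi\cdot\nabla\zeta_l)\dd x\), which proves \eqref{almost}. Taking \(\Psi=P^{(l)}_sf\) gives \(\|\ppi P^{(l)}_t-\ppi\|_\TV\leq t\delta_l\). Start from \(\ppi\) and apply Dynkin's formula to \(\zeta_j\), stopped on leaving \(B_{2j}\). For \(l>2j\), the probability of leaving by time \(t\) is at most
\[
\ppi(1-\zeta_j)+\int_0^t\ppi\big(P_s^{(l)}|\cA\zeta_j|\big)\dd s\ \xrightarrow{l\to\infty}\ \ppi(1-\zeta_j)+t\|\cA\zeta_j\|_1 .
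\]
This tends to \(0\) as \(j\to\infty\) along the sequence. So there is no explosion, and \(\ppi P_t=\lim\ppi P^{(l)}_t=\ppi\).
\end{proof}

The drift \(\phi_0+Av\) has an orbit that reaches infinity in finite time. A process driven by compound Poisson noise follows it with positive probability, so in that case we have to slow it down.

\begin{lemma}\label{lem_drift}
Let \(v\) be stirring. For all large \(A\) there are a smooth drift \(\phi_A\), an open set \(\cN\), and a smooth function \(V\) with \(V-U\) constant outside \(\cN\), such that
\begin{enumerate}
\item \(\phi_A\) satisfies \textbf{(g1)}--\textbf{(g3)} and the assumptions of Lemma~\ref{lem_inv}, and \(\phi_A/A\to v\) in \(C^1_{\mathrm{loc}}\) as \(A\to\infty\),
\item \(1\leq V\leq C\), \(|\cL V|\leq C\), and \(\phi_A\cdot\nabla V\leq A(C-cG\one_{\cN^c})\),
\item if \(\Lambda=\infty\), then \(\cN=\emptyset\); if \(\Lambda<\infty\), then \(\cN\subset\{U>0,\ |x|>A\}\) and no solution of \(\dot x=\phi_A(x)\) blows up in forward time.
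\end{enumerate}
The constants \(c,C\) depend on \(v\) only through the constants in \eqref{vU}, and not on \(A\).
\end{lemma}

\begin{proof}
Start with \(b=\phi_0+Av\) and \(V=U+\|U\|_\infty+2\). For large \(A\), (ii) holds by \eqref{vU}, and \((AZ+Y)\hat U\leq-c\) near \(o\). The absolute flux of \(\pi b\) through \(\{|x|=R\}\) equals that of the bounded field \(AZ+Y\) through \(\{|y|=h(R)\}\), and tends to \(0\). Hence \(\|b\cdot\nabla\zeta_l\|_1\to0\).

At step \(j\) we add a compactly supported solenoidal field of \(C^j\)-norm at most \(2^{-j}\) that achieves the \(j\)-th condition of Lemma~\ref{lem_gen}~(i). All later changes are taken so small, or so far out, that each open condition achieved so far persists in the limit. If \(\Lambda=\infty\), this completes the construction.

If \(\Lambda<\infty\), step \(j\) has a second part. It ensures that solutions starting in \(\overline B_j\) exist on \([0,j]\). By compactness, this too is an open condition on a bounded set. The current drift \(b\) equals \((AZ+Y)^\flat\) near infinity. So \(\Theta\) maps the final piece of an orbit that blows up to an integral curve of \(AZ+Y\) tending to \(o\). Along this curve \(\hat U\) decreases to \(0\) at rate at least \(c\). Thus \(\hat U\) is positive on it, and \(o\) is reached in finite time. By Osgood's uniqueness theorem there is at most one such orbit \(\mathcal O\). If there is none, nothing needs to be done.

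Otherwise pick a point \(x_*\) far out on the final piece of \(\mathcal O\), after its last visit to \(\overline B_{j+1}\). Add to \(\cN\) a small ball around \(x_*\) on which \(U>0\) and \(b\cdot\nabla U<0\). In this ball use coordinates \((t,\xi)\) centred at \(x_*\), where \(t=U(x_*)-U\) and \(\xi\) is constant along orbits. Add \(t\beta(|t|)\beta(|\xi|)\) to \(V\), where \(\beta\) is a non-increasing cutoff with small support and equal to \(1\) near \(0\). Then \(b\cdot\nabla V\leq0\) on the ball, and \(V\) is constant on a smaller ball.

Inside the smaller ball, add to \(b\) a solenoidal field that equals \(-m(t)b\) on \(\mathcal O\), where \(0\leq m<1\) has compact support. A stream function of the form \(\tilde m(t)\xi_1\tilde\beta(\xi)\) in the \((t,\xi_1)\)-plane provides such a field. Take \(m\) so close to \(1\) on a subarc that crossing this arc takes longer than \(j\). Every solution that starts in \(\overline B_j\) and blows up has to cross it, so our goal is met. We still have \(b\cdot\nabla V\leq0\) on the ball, and we keep \(b\cdot\nabla V\leq1\) there in all later steps.

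Finally, we place the balls outside \(B_A\), disjoint from each other and from infinitely many of the annuli \(B_{2l}\setminus B_l\). Outside \(\cN\) the total change of the drift has \(C^1\)-norm at most \(1\). Hence (i)--(iii) hold for the limit \(\phi_A\).
\end{proof}

\begin{lemma}\label{lem_smooth}
For \(\phi=\phi_A\) there is no explosion from any starting point. For every compact \(K\) and all \(t,\delta>0\) there is \(M<\infty\) such that all bounded measurable \(f\) satisfy
\begin{align}\label{local}
\sup_K|P_tf|\leq M\|f\|_1+\big(\delta+\PP(N_t<2d)\big)\|f\|_\infty .
\end{align}
\end{lemma}

\begin{proof}
Fix \(x\). We condition on a part of the noise, so that \(X^x_t\) becomes a function of finitely many variables that have a joint density. We show that this function has rank \(d\), except on the event of explosion and on an event of probability at most \(\delta+\PP(N_t<2d)\). Let \(J_s\) be the derivative of \(X_t\) with respect to the state at time \(s\). The derivative of \(X_t\) with respect to a jump time \(s\) is
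\begin{align}\label{jt}
J_s\big(\phi(X_{s-})-\phi(X_s)\big).
\end{align}

\emph{Finite activity.} There is no explosion by Lemma~\ref{lem_drift}~(iii). Condition on \(N_t\geq2d\) and on the number and the sizes \(z_i\) of the jumps. Then \(X_t\) is a smooth function of \(x\) and the jump times \(t_1<t_2<\dots\). Put \(t_0=0\), fix \(t_1,\dots,t_{i-1}\), and let \(x'=X_{t_{i-1}}\). Pull all derivatives back to time \(t_{i-1}\). The first \(i-1\) of them span a fixed subspace, and the \(i\)-th is \(-\Gamma_{x',z_i}(t_i-t_{i-1})\). If the subspace is proper and \(\phi(x')\neq0\), the rank grows for almost every \(t_i\), by \textbf{(g1)} and \eqref{null}. If \(\phi(x')=0\), then \(X_{t_i}=x'+z_i\), which by \textbf{(g2)} is almost surely not a zero. So \(2d\) jumps give rank \(d\) almost surely.

\emph{Infinite activity.} If \(Q\neq0\), write \(L=L'+eW\) with an independent scalar Brownian motion \(W\). Our variables are the Gaussian coefficients of \(\dot W\) in an orthonormal basis of \(L^2[0,t]\), and \(X_t\) is smooth in any finite number of them. If \(Q=0\), our variables are the times of the jumps larger than some threshold. Then \(X_t\) is locally Lipschitz in them, and \eqref{jt} is continuous in these times and in \(x\) wherever none of them is the time of a smaller jump. In both cases it suffices to show that, almost surely in the absence of explosion, the derivatives with respect to all variables together span \(\R^d\).

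Almost surely, for each rational \(r\geq0\) there are intervals \([s_j,t_j]\) shrinking to \(r\) from the right whose increments \(\Delta_j=L_{t_j}-L_{s_j}\) satisfy
\begin{align}\label{rough}
\Delta_j/|\Delta_j|\to e/|e|,\qquad (t_j-s_j)/|\Delta_j|\to0 .
\end{align}
If \(Q=0\), take short intervals ending at jumps whose directions tend to \(e\). If \(Q\neq0\), use Blumenthal's zero--one law and the fact that \(L_s/\sqrt s\to N(0,Q)\) in law as \(s\to0\).

Suppose that a covector \(\xi\neq0\) annihilates all derivatives, and put \(\xi(s)=\xi J_s\). This function is Lipschitz, never vanishes, and solves \(\xi'(s)=-\xi(s)D\phi(X_s)\). If \(Q\neq0\), then \(\xi(s)e=0\) for all \(s\), and we differentiate this identity. If \(Q=0\), we divide \eqref{jt} by the size of the jump and pass to the limit along the jumps just chosen. By right continuity, both cases give \(\xi(s)\partial_e\phi(X_s)=0\) on \([0,t)\).

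If \(\xi(s)F(X_s)=0\) on \([0,t)\) for some smooth \(F\), then taking increments in \eqref{rough} and dividing by \(|\Delta_j|\) gives \(\xi(s)\partial_eF(X_s)=0\) on \([0,t)\). By induction \(\xi(0)\partial_e^i\phi(x)=0\) for all \(i\geq1\), contradicting \textbf{(g3)}.

\emph{Conclusion.} By Lemma~\ref{lem_tv} and dominated convergence, the law of \(X^x_t\) on the event of full rank is absolutely continuous. It is also the limit in total variation of the laws of \(X_t^{x_n}\) on the same event whenever \(x_n\to x\). If \(\Lambda=\infty\), then \(X_t^x\) is thus absolutely continuous on the whole event of survival up to \(t\). By Lemma~\ref{lem_inv} there is no explosion after time \(t\), and we let \(t\downarrow0\). Truncating the density now gives \eqref{local}, with \(3\delta\) in place of \(\delta\), on a neighbourhood of \(x\). Finitely many such neighbourhoods cover \(K\).
\end{proof}

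Hence every drift \(\phi_A\) satisfies Theorem~\ref{thm}~(i). It remains to choose \(v\) and \(A\).

\subsubsection*{Proof of Theorem \ref{thm} (ii): Decay in \(L^p\)}

If an orbit is a fixed point, is periodic, or has finite total lifetime, we call its normalized occupation measure an \emph{orbit measure}. Given \(\chi\in C_c(\R^d)\), we write
\[
\mathcal C_z(f,g)=\int\chi(x)f(x+z)g(x)\ppi(\dd x).
\]

\begin{lemma}\label{lem_stir}
Let \(\delta>0\). There are \(\chi\in C_c(\R^d,[0,1])\), stirring fields \(v,v_n\) with \(\|v_n-v\|_{C^1}\leq1/n\), and a conditional expectation \(\sE\) under \(\ppi\) whose range consists of \(v\)-invariant functions, with the following properties for all \(z\in\supp\Pi_0\).
\begin{enumerate}
\item The field \(v\) has at most two zeros, and \(v(x)\), \(v(x+z)\) never vanish together. If \(x\in\supp\chi\) and neither vanishes, then \((x,z)\) is regular.
\item Every orbit of \(v\) has an orbit measure, and it gives mass at most \(\delta\) to \(\{\chi<1\}\).
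\item The flow \(\Phi^n\) of \(v_n\) is complete almost everywhere. For every \(\psi\in L^2(\ppi)\), the projection of \(\psi-\sE\psi\) onto the closed span of the eigenfunctions of \(\Phi^n\) tends to \(0\).
\item \(|\mathcal C_z(\sE f,\sE g)|\leq\delta\|f\|_p\|g\|_{p'}\) whenever \(\ppi(f)=0\).
\end{enumerate}
If \(Q\neq0\), the number \(\varepsilon_0\) is chosen along with these objects, and all smooth \(u\) satisfy
\begin{align}\label{gauss}
\Lambda_0\int\chi\,(u(\cdot+\varepsilon_0e)-u)^2\dd\ppi\leq\int\nabla u\cdot Q\nabla u\,\dd\ppi .
\end{align}
\end{lemma}

\begin{proof}
The field \(Z_0^\flat\) is stirring. It has no zeros if \(d\) is odd, and two zeros at distance \(2w\) if \(d\) is even. Its orbit measures are the uniform measures on the circles of \(Z_0\), weighted by \(1/G\) and normalized. Since \(1/G\) extends continuously to \(\Sp\) and vanishes only at \(o\), they form a weakly compact family on \(\R^d\). Choose \(R\) such that each of them gives mass less than \(\delta/2\) to \(B_R^c\), and let \(\chi=1\) on \(B_{R+3}\). If \(Q\neq0\) and \(\varepsilon_0\) is small, the left side of \eqref{gauss} is at most \(2\Lambda_0\varepsilon_0^2\|\partial_eu\|_2^2\). We fix such an \(\varepsilon_0\) with \(2\Lambda_0\varepsilon_0^2\leq1\).

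Apply Lemma~\ref{lem_gen}~(ii) to \(Z_0^\flat\) on a ball containing \(\supp\chi+\overline B_{1/w}\), and call the resulting field \(v_*\). Replacing \(\Theta\) by \(\Theta\circ k^{-1}\), which changes nothing near infinity, we still have \(v_*=Z_0^\flat\). On \(\supp\Pi_0\) either \(|z|\geq4w\) or \(|z|\leq w\). So \(v_*\) satisfies (i) and (ii).

\medskip\emph{The case \(d\geq3\).} Take \(v=v_*\) and \(\sE f=\ppi(f)\), so that (iv) is trivial. The points of \(\Sp\) with positive first and vanishing second coordinate form a cross-section of the flow, which is an open \((d-1)\)-ball with centre \(o\). Remove one radius, including \(o\). The rest is star-shaped, hence diffeomorphic to \(\R^{d-1}\). By \textbf{(f2)}, an invariant open set of full measure therefore has coordinates \((\theta,\xi)\) in the product of a circle and the unit ball of \(\R^{d-1}\), in which \(\ppi\) is uniform and \(v=\omega(\xi)\partial_\theta\).

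Let \(\alpha\) be the polar angle of \((\xi_1,\xi_2)\). There is a volume-preserving Borel map of the ball that depends on \(\alpha\) alone. After composition with this map, the \(\alpha\)-averages of any function equal its mean. By \textbf{(f3)} we can thus choose the coordinate \(\xi\), depending on \(n\), such that the \((\theta,\alpha)\)-averages of every \(\psi\in L^2(\ppi)\) tend to \(\ppi(\psi)\) in \(L^2\). Put
\[
v_n=v+b_n(\xi)(\partial_\alpha+t_n\partial_\theta),\qquad t_n\in[0,1].
\]
Here \(b_n\) is smooth, radial and sufficiently small. It decreases strictly up to the radius \(1-1/n\) and vanishes from there on.

On each \((\theta,\alpha)\)-torus with \(b_n>0\), the flow is conjugate to the linear flow with frequencies \(\bar\omega+t_nb_n\) and \(b_n\), where \(\bar\omega\) is the \(\alpha\)-average of \(\omega\). In \(\{b_n>0\}\) the level sets of \(b_n\) are null. So level sets of \(\bar\omega+sb_n\) for different \(s\) meet in null sets, and only countably many \(s\) admit one of positive measure. We can hence choose \(t_n\) such that no non-trivial integer combination of the two frequencies is constant on a set of positive measure. Then all eigenfunctions are constant on almost all of these tori. As \(\ppi(b_n=0)\to0\), (iii) follows.

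\medskip\emph{The case \(d=2\).} Use Mercator coordinates \((\tau,\theta)\) on \(\Sp\), in which \(Z_0=\partial_\theta\), \(o=(0,0)\), and the area is \(\cosh^{-2}\tau\,\dd\tau\dd\theta\). We refer to the zeros of \(v_*\) as poles. For \(M,j>0\) let
\[
H=\tau+M\cos(\theta-j\tau),\qquad Z=\ee^{-H^2+tH}\cosh^2\tau\,\big(\partial_\tau H\,\partial_\theta-\partial_\theta H\,\partial_\tau\big).
\]
The field \(Z\) is smooth on \(\Sp\) and divergence free. It vanishes only at the poles, and \(Z(o)\) is a positive multiple of \(Z_0(o)\). Its other orbits are the curves \(\{H=a\}\), given by
\[
\tau=a-M\cos\alpha,\qquad\theta=\alpha+j\tau,\qquad\alpha\in[0,2\pi).
\]
The orbit measure \(\nu_{j,a}\) of \(Z^\flat\) is proportional to \(G^{-1}\cosh^{-2}\tau\,\dd\alpha\). The period depends on \(t\) through the factor \(\ee^{-ta}\). So for all but countably many \(t\) its distribution has no atoms, and then all eigenfunctions are functions of \(H\).

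Fix such a \(t\). Let \(v_n=v=(k_j)_*Z^\flat\), where \(k_j\to\mathrm{id}\) comes from Lemma~\ref{lem_gen}~(ii), and let \(\sE\) be the conditional expectation given \(H\circ k_j^{-1}\). Then (i) and (iii) hold. We prove (ii) and (iv) for large \(M\) and \(j\geq j(M)\). Conjugating back by \(k_j\) changes \(\chi\) by \(o(1)\) uniformly and the translation by \(z\) by \(o(1)\) in \(C^1\). The arguments below are unaffected by such changes, so we suppress \(k_j\).

Let \(j\to\infty\). If \(a_j\to\pm\infty\), then \(\nu_{j,a_j}\) tends to the Dirac mass at a pole. If \(a_j\) converges, then \(\theta\) equidistributes. In both cases the weak limit is a mixture of orbit measures of \(v_*\). This proves (ii). It also shows that, for large \(j\), all \(\nu_{j,a}\) give small mass to the \(\eta\)-balls around the poles shifted by \(\pm z\). The bound tends to \(0\) with \(\eta\), uniformly in \(M\) and \(z\in\supp\Pi_0\), because these points stay away from the poles.

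Let \(\chi_z=\chi\,\beta\,\beta(\cdot+z)\), where the cutoff \(\beta\) vanishes near the poles and equals \(1\) at distance at least \(\eta\) from them. For any set \(B\) and \(r\geq1\) we have \(\|\one_B\sE f\|_r\leq\sup_a\nu_{j,a}(B)^{1/r}\|f\|_r\). By Hölder's inequality we can thus fix \(\eta\), independently of \(M\), such that replacing \(\chi\) by \(\chi_z\) in (iv) costs at most \(\delta/2\). It remains to bound by \(\delta/2\) the \(L^p\)-norm of the operator
\[
f\mapsto\sE\big[\chi_z\,(\sE f)(\cdot+z)\big]-\ppi(f)\,\sE\chi_z .
\]
Its \(L^1\)-norm is bounded independently of \(M\) and \(j\). By interpolation it suffices to show that its \(L^\infty\)-norm is small. That is, the image of \(\chi_z\nu_{j,a}\) under \(H(\cdot+z)\) has to be close in total variation to \(\nu_{j,a}(\chi_z)\) times the law of \(H\), uniformly in \(a\) and \(z\).

We check this along sequences \(j\to\infty\), \(z_j\to z\), \(a_j\to a\). If \(a=\pm\infty\), both measures vanish eventually. Otherwise discard the part of the curve where \(|\sin\alpha|\) is small, which has small mass, and cut the rest into arcs along which \(\theta\) makes one turn. On these arcs \(\dd\tau/\dd\theta=O(1/j)\). So they are uniformly \(C^1\)-close to circles of \(v_*\), and their normalized densities are uniformly close to those of the orbit measures.

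On such a circle, the derivative of \(\tau'=\tau(x+z)\) vanishes exactly where \(v_*(x)\) and \(v_*(x+z)\) are parallel. Within \(\supp\chi_z\) this is a closed null set, by \eqref{null} with \(W=\ker\dd\tau\). Away from this set we parametrize the arcs by \(\tau'\) and obtain
\[
H(x+z_j)=\tau'+M\cos\big(\theta'(\tau')-j\tau'\big),
\]
where \(\theta'=\theta(x+z_j)\) has bounded derivative. On each interval of length \(2\pi/j\), rescaled to length \(2\pi\), this function is \(C^1\)-close to a constant plus \(M\) times a shifted cosine.

By Lemma~\ref{lem_tv}, the image measure is therefore asymptotically, in total variation, a mixture of the laws of \(\tau'+M\cos\vartheta\) with \(\vartheta\) uniform. Here \(\tau'\) ranges over a bounded set that does not depend on \(M\). The same argument along meridians shows that the law of \(H\) tends to the mixture in which \(\tau'\) has the law of \(\tau\) under \(\ppi\). Since translation is continuous in \(L^1\), both mixtures, once normalized, approach the law of \(M\cos\vartheta\) in total variation as \(M\to\infty\). This proves (iv).
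\end{proof}

For the energy estimates put \(\cE(a,b)=b^p+(p-1)a^p-pa^{p-1}b\). Convexity, homogeneity and Young's inequality give
\begin{align}\label{breg}
\cE(a,b)\geq c|a-b|^p,\qquad \cE(a,b)\geq(p-\tfrac32)a^p-Cb^p .
\end{align}

\begin{lemma}\label{lem_energy}
Let \(\phi=\phi_A\) be built from one of the fields \(v_n\), with \(\supp\chi\subset B_A\). Let \(f\) be smooth and constant outside a compact set, with \(\|f\|_p=1\). Put \(u(t,\cdot)=P_tf\) and \(I(t)=\|u(t)\|_p^p\). Then, for \(s<t\) and \(0<r<1\),
\begin{gather}
I(s)-I(t)\geq\int_s^t\!\iint(\chi+\one_\cN)(x)\,\cE\big(u(t',x),u(t',x+z)\big)\Pi_0(\dd z)\ppi(\dd x)\dd t',\label{E}\\
\int_0^1\!\int_{\cN^c}u^pG\,\dd\ppi\,\dd t\leq C,\label{T}\\
\int_r^1\!\int\EE\,|u(t-r,X_r^x)-u(t,x)|^p\ppi(\dd x)\dd t\leq Cr,\label{M}
\end{gather}
where \(C\) is independent of \(n\), \(A\) and \(f\).
\end{lemma}

\begin{proof}
For \eqref{E} and \eqref{T} we compute with \(u=P^{(l)}_tf\), use \eqref{almost}, and let \(l\to\infty\). These functions converge boundedly and pointwise to \(P_tf\). First,
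\[
(\cA_l-\partial_t)u^p=\tfrac{p(p-1)}2u^{p-2}\nabla u\cdot Q\nabla u+\int\cE(u,u(\cdot+z))\Pi(\dd z).
\]
Integration gives \eqref{E}, where \eqref{gauss} is used if \(Q\neq0\). Next, the function \((a,b)\mapsto a^pb^{1-p}\) is convex on \(\R\times(0,\infty)\). Together with Lemma~\ref{lem_drift}~(ii) this yields
\[
(\cA_l-\partial_t)(u^pV^{1-p})\geq-(p-1)(u/V)^p\cA_lV\geq Au^p\,(c\,\zeta_lG\one_{\cN^c}-C).
\]
Integration and Fatou's lemma give \eqref{T}. Finally, \(u(t,x)=\EE u(t-r,X_r^x)\) and the invariance of \(\ppi\) imply
\[
\int\EE\,\cE\big(u(t,x),u(t-r,X^x_r)\big)\ppi(\dd x)=I(t-r)-I(t).
\]
As \(0\leq I\leq1\), integration in \(t\) and \eqref{breg} give \eqref{M}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm} (ii)]
By \eqref{kappa} we can fix \(\delta>0\) with
\begin{align}\label{delta}
\ee^{-\kappa}+(\kappa+p\Lambda_0)\delta<\ee^{-p\lambda_1}.
\end{align}
Take \(\chi,v,v_n,\sE\) from Lemma~\ref{lem_stir}, and let \(\Phi\) be the local flow of \(v\). Let \((\psi_i)\) be a sequence of bounded functions that is dense in \(L^p(\ppi)\), and put \(\tilde\psi_i=\psi_i-\sE\psi_i\). By Lemma~\ref{lem_stir}~(iii) and \textbf{(f4)} there are times \(S_n\geq1\) such that, for each \(i\),
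\begin{align}\label{rage}
\sup_{\|g\|_{p'}\leq1}\frac1{S_n}\int_0^{S_n}|\langle\tilde\psi_i\circ\Phi^n_s,g\rangle|\dd s\to0 .
\end{align}
Here we passed from \(L^2\) to \(L^{p'}\) by interpolating with the trivial bound on \(L^1\).

Let \(\phi_n\) be the drift of Lemma~\ref{lem_drift} for \(v_n\) and \(A_n=1/\varepsilon_n\), with semigroup \(P^n\) and set \(\cN_n\). For fixed \(n\) and \(A\to\infty\), the process \(X^x_{s/A}\) converges in probability to \(\Phi_s^nx\), locally uniformly in \(s\), for almost every \(x\). Both preserve \(\ppi\). So we can take \(A_n\geq nS_n\) so large that \(\supp\chi\subset B_{A_n}\), that \(\varepsilon_n\phi_n\to v\) in \(C^1_{\mathrm{loc}}\), and that \eqref{rage} also holds with \(P^n_{s\varepsilon_n}\tilde\psi_i\) in place of \(\tilde\psi_i\circ\Phi_s^n\). Any larger \(A_n\) works as well.

We claim that some \(\phi_n\) satisfies (ii), even with \(\lambda_1\) in place of \(\lambda\). Otherwise there are functions \(f_n\) as in Lemma~\ref{lem_energy}, with \(\ppi(f_n)=0\), such that \(u_n(t)=P^n_tf_n\) satisfies \(I_n(1)>\ee^{-p\lambda_1}\). We derive a contradiction in five steps.

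\medskip\emph{Step 1: Weak averaging.} Let \(g_n\) be either \(u_n\) or \(u_n^{p-1}\), so that \(\|g_n(t)\|_{p'}\leq1\). By invariance,
\[
\langle\tilde\psi_i,g_n(t-r)\rangle=\int\EE\big[\tilde\psi_i(X_r^x)g_n(t-r,X_r^x)\big]\ppi(\dd x).
\]
Hence \eqref{M} and Hölder's inequality give
\[
\int_0^1|\langle\tilde\psi_i,g_n(t)\rangle|\dd t\leq\int_0^1|\langle P^n_r\tilde\psi_i,g_n(t)\rangle|\dd t+C\|\psi_i\|_\infty r^{1/p}.
\]
Average over \(r\in[0,S_n\varepsilon_n]\). By the choice of \(A_n\) and by density we obtain
\begin{align}\label{weak}
\int_0^1|\langle\psi,g_n(t)-\sE g_n(t)\rangle|\dd t\to0\qquad\text{for all }\psi\in L^p(\ppi).
\end{align}

\emph{Step 2: Transport and the limit measure.} Let \(B\) be a ball and \(s_0\in(0,1]\) small. By \eqref{M} and Markov's inequality we can fix, for each \(n\), one path of \(L\) such that \(\sup_{s\leq1}|L_{s\varepsilon_n}|\to0\) and such that the maps \(\Xi^n_sx=X^x_{s\varepsilon_n}\) satisfy
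\begin{align}\label{path}
\int_0^{s_0}\!\int_{\varepsilon_n}^1\int_B|u_n(t-s\varepsilon_n,\Xi^n_sx)-u_n(t,x)|^p\ppi(\dd x)\dd t\,\dd s\to0 .
\end{align}
By Grönwall's inequality, \(\Xi_s^n\to\Phi_s\) in \(C^1(B)\), uniformly in \(s\leq s_0\). In particular the Jacobians of these maps with respect to \(\ppi\) tend to \(1\).

Pass to a subsequence along which the measures \((\int_0^1u_n^p\dd t)\,\ppi\) converge vaguely to a measure \(\eeta\), which has mass at most \(1\). Shifting time by \(s\varepsilon_n\), substituting \(\Xi_s^nx\) and using \eqref{path}, we find \(\eeta(\psi)=s_0^{-1}\int_0^{s_0}\eeta(\psi\circ\Phi_s)\dd s\) for \(\psi\in C_c^\infty(B)\) and all small \(s_0\). So \(\eeta\) is invariant under the local flow, and is a mixture of orbit measures. Its atoms are therefore zeros of \(v\), and \(\eeta(1-\chi)\leq\delta\). Since \(G\to\infty\), \eqref{T} gives
\begin{align}\label{cover}
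\limsup_n\int_0^1\!\int_{\cN_n^c}(1-\chi)u_n^p\,\dd\ppi\,\dd t\leq\delta .
\end{align}

\emph{Step 3: Compactness.} Fix \(z\in\supp\Pi_0\), and let \(\chi'\in C_c(\R^d)\) be such that \((x,z)\) is regular for \(v\) for all \(x\in\supp\chi'\). Take \(B\) containing \(\supp\chi'\) and \(\supp\chi'+z\), and \(s_0\) small. Define
\[
\Upsilon^n_sx=(\Xi_s^n)^{-1}(\Xi_s^nx+z),\qquad\cR_nf(x)=\frac{\one_B(x)}{s_0}\int_0^{s_0}\chi'(\Xi^n_sx)f(\Upsilon_s^nx)\dd s,
\]
and define \(\Upsilon_s\), \(\cR\) in the same way from \(\Phi\). These operators are uniformly bounded on \(L^1\) and \(L^\infty\). Let \(\sD_m\) be the conditional expectation given the dyadic cubes of side \(2^{-m}\). We show that, in the operator norm of \(L^p(\ppi)\),
\begin{align}\label{compact}
\cR\sD_m\to\cR\qquad\text{and}\qquad\cR_n\to\cR .
\end{align}

Translations commute, so \(\Upsilon_s^n\) does not change if \(\Xi^n_s\) is replaced by \(\Xi_s^n-L_{s\varepsilon_n}\). The latter map is Lipschitz in \(s\), with derivative \(\varepsilon_n\phi_n\circ\Xi_s^n\). Hence \(\Upsilon^n\to\Upsilon\) in the Lipschitz norm in \((s,x)\), and the same holds for the inverses. Moreover,
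\begin{align}\label{tangent}
D\Upsilon_s(x)^{-1}\partial_s\Upsilon_s(x)=-\Gamma_{x,z}(s).
\end{align}
The operator \(K_n=(\cR_n^*\cR_n)^d\) has the form \(K_nf(x)=\int_{[0,s_0]^{2d}}a_n(s,x)f(F_n(s,x))\dd s\). The weights converge uniformly to a continuous function \(a\), and the maps \(F_n\) converge in the Lipschitz norm to
\[
F(s,x)=\Upsilon_{s_{2d}}\Upsilon_{s_{2d-1}}^{-1}\cdots\Upsilon_{s_2}\Upsilon_{s_1}^{-1}x .
\]
Where \(a\neq0\), each factor \(\Upsilon_{s_{2i}}\) is applied at a point \(x'\) with \(\Phi_{s_{2i}}x'\in\supp\chi'\). By \eqref{tangent} and \eqref{null}, for almost every \(s_{2i}\) this factor raises the rank of the derivative in \(s\), unless the rank is already \(d\). No factor lowers it. So, for \emph{every} \(x\), the map \(F(\cdot,x)\) has rank \(d\) almost everywhere on \(\{a(\cdot,x)\neq0\}\).

By Lemma~\ref{lem_tv}, the kernels \(K_n(x_n,\cdot)\) converge in total variation to an absolutely continuous measure whenever \(x_n\) converges, also along subsequences. They vanish for \(x_n\) outside a fixed compact set. It follows that \(K_n(1-\sD_m)\to0\) in the operator norm of \(L^\infty\) as \(n,m\to\infty\), and by interpolation also in that of \(L^2\). Jensen's inequality gives \(\|\cR_ng\|_2^{2d}\leq\langle K_ng,g\rangle\) for \(\|g\|_2\leq1\). Thus \(\cR_n(1-\sD_m)\to0\) on \(L^2\), and by interpolation on \(L^p\). The same argument applies to \(\cR\). For fixed \(m\) only finitely many cubes are involved, so \(\cR_n\sD_m\to\cR\sD_m\). This proves \eqref{compact}.

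\medskip\emph{Step 4: Decorrelation.} We show that, for each \(z\in\supp\Pi_0\),
\begin{align}\label{cross}
\limsup_n\Big|\int_0^1\ee^{\kappa t}\,\mathcal C_z\big(u_n(t),u_n(t)^{p-1}\big)\dd t\Big|\leq\ee^\kappa\delta .
\end{align}
Obtain \(\chi'\) from \(\chi\) by cutting out small neighbourhoods of the finitely many points \(x\) with \(v(x)=0\) or \(v(x+z)=0\). Write \(\mathcal C'_z\) for the corresponding form. At each of these points, one of \(x\), \(x+z\) is not a zero of \(v\). Small balls around it have small mass under \(\eeta\), and also, uniformly, under all orbit measures, as one sees in a flow box. By Hölder's inequality, replacing \(\mathcal C_z\) by \(\mathcal C_z'\) therefore causes an arbitrarily small error, both in \eqref{cross} and in Lemma~\ref{lem_stir}~(iv).

Now shift time by \(s\varepsilon_n\), substitute \(\Xi^n_sx\), and note that \(\Xi_s^nx+z=\Xi_s^n\Upsilon^n_sx\). Averaging over \(s\), and using \eqref{path} for both factors and then \eqref{compact}, we get
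\[
\int_0^1\ee^{\kappa t}\mathcal C'_z(u_n,u_n^{p-1})\dd t=\int_0^1\ee^{\kappa t}\langle\cR u_n,u_n^{p-1}\rangle\dd t+o(1).
\]
The operators \(\cR\sD_m\) have finite rank and bounded kernels. By \eqref{compact} and \eqref{weak} we may thus replace \(u_n\) and \(u_n^{p-1}\) on the right by their images under \(\sE\). These are \(v\)-invariant, and so
\[
\langle\cR\,\sE u_n,\sE(u_n^{p-1})\rangle=\mathcal C_z'\big(\sE u_n,\sE(u_n^{p-1})\big).
\]
Since \(\ppi(u_n(t))=0\), Lemma~\ref{lem_stir}~(iv) gives \eqref{cross}.

\medskip\emph{Step 5: Conclusion.} In \eqref{E} use \(\cE(a,b)\geq(p-1)a^p-pa^{p-1}b\) on \(\supp\chi\), and the second bound of \eqref{breg} on \(\cN_n\). This gives \(\dd I_n\leq(-\kappa I_n+\rho_n)\dd t\), where
\begin{align*}
\rho_n={}&\kappa\int_{\cN_n^c}(1-\chi)u_n^p\dd\ppi+p\int\mathcal C_z(u_n,u_n^{p-1})\Pi_0(\dd z)\\
&+C\int_{\cN_n}\int u_n(x+z)^p\,\Pi_0(\dd z)\ppi(\dd x).
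\end{align*}
The last term is present only if \(\Lambda<\infty\). In that case \(\cN_n\subset\{|x_\perp|<2w\}\) and \(|z_\perp|\geq4w\). So \(x+z\notin\cN_n\), and also \(|x+z|\geq A_n-1/w\). As \(\Pi_0*\pi\leq q+\Lambda\pi=o(G\pi)\) at infinity, the time integral of this term tends to \(0\) by \eqref{T}. Together with \eqref{cover} and \eqref{cross} we obtain
\[
\limsup_nI_n(1)\leq\ee^{-\kappa}+\limsup_n\int_0^1\ee^{\kappa(t-1)}\rho_n\dd t\leq\ee^{-\kappa}+(\kappa+p\Lambda_0)\delta .
\]
By \eqref{delta}, this contradicts \(I_n(1)>\ee^{-p\lambda_1}\).
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm} (iii): Uniform ergodicity}

\begin{proof}
Let \(K\supset B_{R_1}\) be a closed ball outside which \(C-cG\leq-1\), with the constants of Lemma~\ref{lem_drift}~(ii). Let \(\tau_K\) be its hitting time. We claim that, for large \(A\),
\begin{align}\label{hit}
\sup_x\PP^x(\tau_K>1)\leq\ee^{-\lambda_1}.
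\end{align}
If \(\Lambda=\infty\), then \(\cA V\leq C-A\) outside \(K\), and Dynkin's formula gives \(\EE^x\tau_K\leq C/(A-C)\).

Let \(\Lambda<\infty\). The set \(D=\{U\leq0\}\setminus K\) does not meet \(\cN\), so \(\phi_A\cdot\nabla U\leq-A\) on \(D\). Started in \(D\), the flow stays there until it reaches \(K\), which takes time at most \(\varepsilon=\|U\|_\infty/A\). The expected time spent in \(D\) before \(\tau_K\wedge1\) is thus at most \((1+\Lambda)\varepsilon\). Hence a jump from \(D\) before that time has probability at most \(\Lambda(1+\Lambda)\varepsilon\). By Lemma~\ref{lem_comp}~(iv), a jump from \(\{U>0\}\setminus K\) of a size in \(\supp\Pi_0\) lands in \(D\cup K\). Therefore
\[
\PP^x(\tau_K>1)\leq\ee^{-\Lambda_0(1-\varepsilon)}+\Lambda(1+\Lambda)\varepsilon .
\]
As \(\Lambda_0>\lambda_1\), this proves \eqref{hit}. We take the \(A_n\) in the proof of (ii) so large that \eqref{hit} holds, and let \(\phi\) be the drift found there.

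Let \(T\) be an integer. On \(\{\tau_K\leq T-1\}\), use the strong Markov property and apply \eqref{local} with \(t=\lfloor T-\tau_K\rfloor\) to the function \(P_{T-\tau_K-t}f\). For integers \(t\) we have \(\PP^x(\tau_K>t)\leq\ee^{-\lambda_1t}\) and \(\PP(N_t<2d)\leq C\ee^{-\lambda_1t}\). So for every \(\delta>0\) there is \(M\) with
\[
\|P_Tf\|_\infty\leq M\|f\|_1+\big(\delta+CT\ee^{-\lambda_1T}\big)\|f\|_\infty,
\]
where \(C\) is independent of \(T\) and \(\delta\). Choose \(T\) and \(\delta\) such that the bracket is at most \(\ee^{-\lambda T}\). Let \(\|f\|_\infty\leq1\) and \(\ppi(f)=0\). By (ii) with rate \(\lambda_1\), the numbers \(a_m=\ee^{\lambda mT}\|P_{mT}f\|_\infty\) satisfy
\[
a_{m+1}\leq a_m+M\ee^{\lambda T}\ee^{-(\lambda_1-\lambda)mT}.
\]
They are therefore bounded uniformly in \(m\) and \(f\). Since \(\|P_tf\|_\infty\) is non-increasing in \(t\), \eqref{unif} follows.
\end{proof}

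\section{Outlook}\label{sec_out}

Theorem~\ref{thm} determines the rate that the continuous-time dynamics can achieve. It leaves three matters open.

\paragraph*{Size of the drift}
The proof is by compactness and bounds neither the amplitude \(A\) nor the constant in \eqref{unif}. In particular it says nothing about the cost of discretizing \eqref{sde}. One would like to know the best rate under a constraint such as a bound on \(\|\phi\|_1\). There the geometry of the target and of the noise should reappear.

\paragraph*{Non-smooth targets}
The one-dimensional results of \cite{Oe,BL} allow discontinuous densities, which \textbf{(a2)} excludes. Lemma~\ref{lem_gen} uses derivatives of the drift of high order, so a discontinuous target requires another way of producing non-degeneracy.

\paragraph*{Restricted supports}
For a target on an open set \(O\) with \(O+\supp\Pi\subset O\), such as an orthant with subordinator noise, it is natural to let the boundary of \(O\) play the role of the point at infinity. This would require an analogue of Lemma~\ref{lem_comp} that controls the action of the noise on \(U\) near the boundary.

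\end{document}
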